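# A Short Proof of the Regret Bounds for Reinforcement Learning in Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim, Xu and Mannor studied finite MDPs with known rewards in $[0,1]$ in which an adversary controls an unknown set of state-action pairs and picks their transition laws from known uncertainty sets. With high probability, their algorithm OLRM has regret $\tilde O(ST^{3/2}\sqrt{Am})$ over $m$ episodes of length $T$. We give a shorter proof of this theorem, for the same algorithm and with the same explicit bound. Probability enters in a single lemma, through a single martingale inequality, and the rest is deterministic. The argument also yields their $\tilde O(SH\sqrt{A\tau})$ bound for $\tau$ steps of the communicating unichain average-reward problem. There we assume, as their proof does, that the planner solves its optimality equations with biases of span at most $H$.

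## 1 Introduction

A robust Markov decision process (MDP) allows each transition law to vary within an uncertainty set, and asks for the policy with the best worst-case value [Iyengar, 2005, Nilim and El Ghaoui, 2005]. Lim et al. [2013, 2016] considered a learner who does not know which state-action pairs are really adversarial. Their algorithm OLRM treats a pair optimistically until it fails a statistical check, and pessimistically afterwards. They proved that its regret against the minimax value grows as the square root of time.

Their proof, in the supplement to [Lim et al., 2013], interleaves four concentration arguments with the analysis of the algorithm. One of these sits inside an induction with a case distinction on the true and the presumed type of each pair. The proof also imports an $L_1$ deviation bound [Weissman et al., 2003] and a summation lemma [Jaksch et al., 2010]. The average-reward theorem is then proved afresh, with three more lemmas and McDiarmid's inequality.

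We observe that all these concentration arguments concern one object: the transition noise of a single pair, measured against vectors chosen before each transition. This shortens the proof in three ways.

- We compare the empirical distribution with the average of the laws actually used. Stochastic and adversarial pairs then obey the same estimates.
- One martingale per pair both excludes a false alarm and controls the pair after a true alarm.
- What remains is a deterministic statement about one pair. The MDP enters only at the end, through monotonicity and a telescoping sum.

The only result we import is the Azuma–Hoeffding inequality.

The outline of excluding false alarms, proving optimism and summing one-step errors is that of Lim et al., who build on UCRL2 [Jaksch et al., 2010]. The union bound over subsets of states is the idea behind the inequality of Weissman et al. The union bound over dyadic blocks of time is classical; see [Howard et al., 2021].

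Later work treats broader models with other algorithms. When neither the uncertainty sets nor the opponent's actions are available, Tian et al. [2021] obtain regret of order $m^{2/3}$ in the number of episodes. Appel and Kosoy [2025] and Liu et al. [2026] obtain order $\sqrt m$ with algorithms that are not computationally efficient. Schlisselberg et al. [2026] compete with the best policy in hindsight, at a cost exponential in the number of adversarial stages. We know of no analysis of OLRM other than that of its authors.

## 2 Problem setting

There are $S$ states and $A$ actions. We write $x=(s,a)$ for a pair and $pv=\sum_y p(y)v(y)$. The learner knows the rewards $r(x)\in[0,1]$ and, for each pair, a nonempty closed set $\mathcal U(x)$ of distributions over states.

The pairs in an unknown set $\mathcal F$ are *adversarial*. Whenever such a pair is played, an adversary who sees the past picks the law of the next state from $\mathcal U(x)$. Every other pair is *stochastic*, with a fixed unknown law $p_x$. Let $\mathcal P(x)$ be $\mathcal U(x)$ in the first case and $\{p_x\}$ in the second, and put
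$$\mu(x,v)=\min_{p\in\mathcal P(x)}pv .$$

An episode starts in an arbitrary state and has stages $t=0,\dots,T-1$, with a transition between consecutive stages. We take $T\ge2$, since otherwise there is nothing to learn. The minimax values are
$$V^*_{T-1}(s)=\max_a r(s,a),\qquad V^*_t(s)=\max_a\{r(s,a)+\mu((s,a),V^*_{t+1})\},$$
so $0\le V^*_t\le T-t$. The regret after $m$ episodes is
$$\Delta(m)=\sum_{i=1}^m\Big(V_0^*(s_0^i)-\sum_{t=0}^{T-1}r(s_t^i,a_t^i)\Big).$$

## 3 Algorithm and main result

### 3.1 OLRM

The algorithm has a parameter $\delta\in(0,1/2]$ and keeps a set $F$ of pairs, initially empty. It runs in epochs $k=1,2,\dots$ and computes a new policy at the start of each.

A *visit* to $x$ is a play of $x$ followed by a transition. Let $\hat P_k(x)$ be the empirical distribution of the next state over the visits before epoch $k$, and let $N_k(x)$ be their number. If there are none, $\hat P_k(x)$ is arbitrary and $N_k(x)=1$.

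Epoch $k$ ends, possibly in mid-episode, as soon as some pair $x$ has been visited $N_k(x)$ times within it or fails the check of Section 3.3. A pair that fails is added to $F$.

### 3.2 Computing an optimistic policy

Put
$$\ell_k=\log\frac{2SATk^2}{\delta},\qquad \beta_k(x)=\sqrt{\frac{2\ell_k}{N_k(x)}},\qquad
f_k(x,v)=\begin{cases}\min_{p\in\mathcal U(x)}pv,&x\in F,\\ \hat P_k(x)v+T\beta_k(x),&x\notin F.\end{cases}$$
The policy of epoch $k$ is greedy for $\tilde Q^k$, where $\tilde Q^k_{T-1}=r$ and
$$\tilde Q_t^k(x)=\min\{T-t,\ r(x)+f_k(x,\tilde V^k_{t+1})\},\qquad \tilde V^k_t(s)=\max_a\tilde Q^k_t(s,a).$$
All these values lie in $[0,T]$.

### 3.3 Stochasticity check

Fix a pair $x$, which we omit from the notation when it is clear. For its $j$-th visit, let $k_j$ be the epoch, $t_j$ the stage, $p_j\in\mathcal P(x)$ the law of the next state, and $y_j$ the next state. Put $w_j=\tilde V^{k_j}_{t_j+1}$.

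Suppose that the $n$-th visit occurs at step $\tau$ of the whole run, and that $x\notin F$. The pair *fails the check* if
$$\sum_{j\le n}\big(\hat P_{k_j}w_j-w_j(y_j)\big)>5T\sqrt{nSL_\tau},\qquad\text{where } L_\tau=\log\frac{4SAT\tau^2}{\delta}.\tag{1}$$

### 3.4 Main result

**Theorem 1** (Lim, Xu and Mannor). *With probability at least $1-2\delta$, OLRM satisfies, for all $m\ge1$ and $\tau=mT$,*
$$\Delta(m)\le 11\,ST\sqrt{A\tau L_\tau}+T\min\{\tau,\ SA\log_2 4\tau\}.$$

A minimum is at most the geometric mean, so the right side is $\tilde O(ST^{3/2}\sqrt{Am})$. Running the algorithm with $\delta/2$ gives confidence $1-\delta$. The original proof reaches this bound, with the second entry of the minimum, at failure probability $5\delta$.

Two lemmas give the theorem. Let $\bar p_k(x)$ be the average of the laws $p_j$ over the visits before epoch $k$, or any member of $\mathcal P(x)$ if there are none.

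**Lemma 1.** *With probability at least $1-2\delta$, for every pair and all $k,t,n$,*
$$(\bar p_k-\hat P_k)V^*_t\le T\beta_k,\tag{2}$$
$$\|\bar p_k-\hat P_k\|_1\le\sqrt S\,\beta_k,\tag{3}$$
$$\Big|\sum_{j\le n}\big(p_jw_j-w_j(y_j)\big)\Big|\le T\sqrt{nS\ell_n/2}.\tag{4}$$

The *error* of the $j$-th visit is $\varepsilon_j=f_{k_j}(x,w_j)-w_j(y_j)$, except that we set $\varepsilon_j=0$ if this visit fails the check.

**Lemma 2.** *On the event of Lemma 1, every pair $x$ has the following properties.*

1. *If $x$ is stochastic, it never enters $F$.*
2. *$f_k(x,V^*_t)\ge\mu(x,V_t^*)$ for all $k,t$.*
3. *If $x$ has $n$ visits in the first $\tau$ steps, then $\sum_{j\le n}\varepsilon_j\le 11\,T\sqrt{nSL_\tau}$.*

The proofs are in Appendix A.

## 4 Infinite horizon case

Here there is a single trajectory. Following Lim et al., assume that every selection $P(x)\in\mathcal P(x)$ gives a communicating unichain MDP. Let $g_P^\pi$ be the gain of a stationary policy $\pi$ in that MDP, and define
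$$g^*=\max_\pi\min_P g^\pi_P,\qquad \Delta(\tau)=\tau g^*-\sum_{t=1}^\tau r(s_t,a_t).$$

The algorithm OLRM2 differs from OLRM as follows.

- It uses $\ell_k=\log(4SAk^2/\delta)$, which is the earlier formula with $T=2$.
- For $x\notin F$, $f_k(x,v)$ is the maximum of $pv$ over distributions $p$ with $\|p-\hat P_k(x)\|_1\le\sqrt S\beta_k(x)$.
- The policy is greedy for a solution $(g_k,h_k)$ of
$$g_k+h_k(s)=\max_a\{r(s,a)+f_k((s,a),h_k)\},\tag{5}$$
normalized so that $\min_s h_k(s)=0$.
- With $w_j=h_{k_j}$ and $\tilde H_n=\max_{j\le n}\max_s w_j(s)$, the check fails if
$$\sum_{j\le n}\big(f_{k_j}(x,w_j)-w_j(y_j)\big)>5\tilde H_n\sqrt{nS\ell_\tau}.$$

Like the original proof, we take the planner to return a solution of (5), and we let $H$ bound the span of every $h_k$. We do not analyze the planning routine.

**Theorem 2** (Lim, Xu and Mannor). *Under these assumptions, with probability at least $1-2\delta$, OLRM2 satisfies, for all $\tau\ge1$,*
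$$\Delta(\tau)\le 7\,SH\sqrt{A\tau\ell_\tau}+H\min\{\tau,\ SA\log_2 4\tau\}=\tilde O(SH\sqrt{A\tau}).$$

The proof is in Appendix B.

## 5 Conclusion

Both regret bounds follow from one concentration lemma and a deterministic account of each pair. The rates are unchanged. The argument also settles three points that the original supplement passes over.

- The counts $N_k$ are random, so the deviation bounds must hold uniformly in the sample size.
- The biases $h_k$ depend on earlier transitions, so McDiarmid's inequality does not apply directly.
- Optimism for OLRM2 needs an $L_1$ bound for undetected adversarial pairs as well as for stochastic ones.

## A Proofs for Section 3

The rule for ending epochs gives $N_k\le2^{k-1}$ and $N_{k_j}\ge j/2$.

We use the maximal Azuma–Hoeffding inequality [Hoeffding, 1963, Azuma, 1967]. If $(Z_n)$ is a martingale with $Z_0=0$, and each increment lies in an interval of length one determined by the past, then for $\lambda>0$,
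$$\Pr\Big(\max_{n\le M}Z_n\ge\lambda\Big)\le e^{-2\lambda^2/M}.\tag{6}$$

### A.1 Proof of Lemma 1

*Proof.* The claims are trivial for $S=1$, so let $S\ge2$. Fix a pair. A *test* is a sequence of vectors $u_j\in[0,1]^S$, each determined before $y_j$ is drawn. Put
$$Z_n(u)=\sum_{j\le n}\big(p_ju_j-u_j(y_j)\big),$$
where visits that never occur contribute zero. Whether the pair is stochastic or adversarial, this is a martingale as in (6), with respect to the histories just before the successive draws.

Given $d>0$, apply (6) for each $i\ge1$ with $M=2^{i-1}$ and $\lambda=\sqrt{dM\ell_i/4}$. The $i$-th exceptional event has probability at most $e^{-d\ell_i/2}$. If none occurs, then
$$Z_n(u)\le\sqrt{dn\ell_k/2}\qquad\text{whenever }n\le2^{k-1},\tag{7}$$
because the least $i$ with $n\le 2^{i-1}$ has $i\le k$ and $2^{i-1}<2n$.

Take $d=4$ for the $T$ constant tests $V_t^*/T$. Take $d=S$ for $2^S$ further tests: $w_j/T$, $1-w_j/T$, and the indicators $1_B$ of the nonempty proper sets of states. With $q=e^{-\ell_i}\le1/16$, the exceptional probability for one pair and one $i$ is at most
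$$Tq^2+(4q)^{S/2}\le\frac{Tq}{16}+4q\le\frac{33}{32}\cdot\frac{\delta}{SAi^2}.$$
The sum over all pairs and all $i$ is less than $2\delta$.

Now (4) is (7) with $k=n$. For a pair visited before epoch $k$, a constant test $v$ has $Z_{N_k}(v)=N_k(\bar p_k-\hat P_k)v$. So (7) with $n=N_k$ gives (2), and it gives (3) because $\|p-p'\|_1=2\max_B(p-p')1_B$. For an unvisited pair both bounds hold because $\beta_k\ge2$. $\square$

### A.2 Proof of Lemma 2

*Proof.* Suppose that $x$ has $n$ visits in the first $\tau$ steps, and write $L=L_\tau$. Since $n\le\tau$, $k_j\le\tau$ and $N_{k_j}\ge j/2$, we have $\ell_n\le L$ and
$$\sum_{j\le n}\beta_{k_j}\le\sum_{j\le n}2\sqrt{L/j}\le4\sqrt{nL}.\tag{8}$$

*Part 1.* For a stochastic pair, $\bar p_{k_j}=p_j$. By (3), (4) and (8), the left side of (1) is
$$\sum_{j\le n}(\hat P_{k_j}-\bar p_{k_j})w_j+\sum_{j\le n}\big(p_jw_j-w_j(y_j)\big)\le\Big(4+\frac1{\sqrt2}\Big)T\sqrt{nSL}.$$
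This is below the threshold.

*Part 2.* If $x\in F$, then $x$ is adversarial by Part 1, and the two sides are equal. Otherwise (2) gives $f_k(x,V_t^*)\ge\bar p_kV_t^*$. This is at least $\mu(x,V^*_t)$, since $\bar p_k$ is an average of members of $\mathcal P(x)$.

*Part 3.* The visits that pass the check form an initial segment. By the last check passed and by (8), their errors sum to at most $5T\sqrt{nSL}+4T\sqrt{nL}$. A visit that fails has error zero.

After a failure, Part 1 gives $p_j\in\mathcal U(x)$, so $\varepsilon_j\le p_jw_j-w_j(y_j)$. These terms add up to a difference of two sums in (4), hence to at most $\sqrt2\,T\sqrt{nSL}$. Finally, $5+4+\sqrt2<11$. $\square$

### A.3 Proof of Theorem 1

*Proof.* Work on the event of Lemma 1. The map $f_k(x,\cdot)$ is monotone and $V_t^*\le T-t$. So Part 2 of Lemma 2 and backward induction give $\tilde V_t^k\ge V_t^*$.

Within an episode, let $\Phi_t=\tilde V_t^k(s_t)\in[0,T]$, where $k$ is the epoch in force at stage $t$. For $t\le T-2$, the visit made at stage $t$, with error $\varepsilon$, satisfies
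$$\Phi_t-r(s_t,a_t)-\Phi_{t+1}\le\varepsilon+T\cdot\mathbf 1\{\text{the visit ends an epoch}\}.\tag{9}$$
Indeed, if the visit fails the check, the right side is $T$ and the claim is immediate. Otherwise, the definition of $\tilde Q^k_t$ gives $\Phi_t-r(s_t,a_t)\le\varepsilon+\tilde V^k_{t+1}(s_{t+1})$. The last term equals $\Phi_{t+1}$ if the epoch continues, and is at most $T$ in any case.

We have $\Phi_0\ge V_0^*(s_0)$ and $\Phi_{T-1}=r(s_{T-1},a_{T-1})$. Summing (9) therefore bounds $\Delta(m)$ by the sum of all errors plus $TK$, where $K$ is the number of epochs ended in the first $\tau$ steps.

A pair ends at most $1+\log_2\tau$ epochs through its visit count and at most one by failing. Hence $K\le\min\{\tau,SA\log_24\tau\}$. If $n_x$ is the number of visits to $x$, then Part 3 of Lemma 2 and Cauchy–Schwarz bound the sum of all errors by
$$11\,T\sqrt{SL_\tau}\sum_x\sqrt{n_x}\le11\,ST\sqrt{A\tau L_\tau}.\qquad\square$$

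## B Analysis (infinite horizon case)

If $S=1$, the policy maximizes the reward and the regret is zero, so let $S\ge2$. Errors are defined as before.

**Lemma 3.** *With probability at least $1-2\delta$, every pair $x$ has the following properties under OLRM2.*

1. *If $x$ is stochastic, it never enters $F$.*
2. *$f_k(x,v)\ge\mu(x,v)$ for all $k$ and all vectors $v$.*
3. *If $x$ has $n$ visits in the first $\tau$ steps, then $\sum_{j\le n}\varepsilon_j\le(5+\sqrt2)H\sqrt{nS\ell_\tau}$.*

*Proof.* Run the proof of Lemma 1 with $T=2$. Omit the tests $V_t^*/T$, and replace $w_j/T$ by $u_j=w_j/\tilde H_j$, with $0/0=0$. This gives (3) and $|Z_n|\le\sqrt{nS\ell_n/2}$ for $Z_n=Z_n(u)$.

The sequence $\tilde H_j$ is nondecreasing. With $\tilde H_0=0$, summation by parts gives, for $0\le n_0\le n$,
$$\sum_{n_0<j\le n}\big(p_jw_j-w_j(y_j)\big)=\sum_{i\le n}(\tilde H_i-\tilde H_{i-1})\big(Z_n-Z_{\max\{n_0,i-1\}}\big)\le\tilde H_n\sqrt{2nS\ell_n}.\tag{10}$$

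We also need a better constant in (8), as in Lemma 19 of [Jaksch et al., 2010]. An epoch that raises the visit count from $c$ to $c'$ contributes
$$\frac{c'-c}{\sqrt{\max\{1,c\}}}\le(1+\sqrt2)\big(\sqrt{c'}-\sqrt c\big)$$
to $\sum_jN_{k_j}^{-1/2}$, since $c'\le\max\{1,2c\}$. Hence $\sum_{j\le n}\beta_{k_j}\le(2+\sqrt2)\sqrt{n\ell_\tau}$.

*Part 1.* For a stochastic pair not yet in $F$, both $p_x$ and the maximizer defining $f_{k_j}(x,w_j)$ lie within $\sqrt S\beta_{k_j}$ of $\hat P_{k_j}$. For distributions $p,p'$ we have $(p-p')v\le\frac12\|p-p'\|_1\operatorname{span}(v)$. Thus
$$f_{k_j}(x,w_j)-p_jw_j\le\tilde H_n\sqrt S\beta_{k_j}.$$
By (10), the statistic in the check is at most $(2+2\sqrt2)\tilde H_n\sqrt{nS\ell_\tau}$, and $2+2\sqrt2<5$.

*Part 2.* For $x\in F$ the two sides are equal by Part 1. Otherwise $\bar p_k$ is feasible in the maximum by (3), so $f_k(x,v)\ge\bar p_kv\ge\mu(x,v)$.

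*Part 3.* The visits that pass the check contribute at most $5H\sqrt{nS\ell_\tau}$. After a failure, $\varepsilon_j\le p_jw_j-w_j(y_j)$ as before, and (10) applies. $\square$

### B.1 Proof of Theorem 2

*Proof.* Work on the event of Lemma 3. Fix $k$ and choose $P(x)\in\mathcal P(x)$ attaining $\mu(x,h_k)$. By Part 2 and (5),
$$r(x)+P(x)h_k\le g_k+h_k(s)\qquad\text{for every }x=(s,a).$$
Taking expectations and summing along a trajectory shows that no policy has gain above $g_k$ under $P$. Hence $g^*\le g_k$.

Let $\Phi_t=h_k(s_t)\in[0,H]$, where $k$ is the epoch in force at step $t$. By (5) and the same reasoning as for (9),
$$g^*-r(s_t,a_t)+\Phi_t-\Phi_{t+1}\le f_k((s_t,a_t),h_k)-\Phi_{t+1}\le\varepsilon+H\cdot\mathbf 1\{\text{the visit ends an epoch}\}.$$
Sum over $t\le\tau$, and use Part 3, Cauchy–Schwarz and the bound on $K$ from Section A.3. This gives
$$\Delta(\tau)\le(5+\sqrt2)SH\sqrt{A\tau\ell_\tau}+H+H\min\{\tau,SA\log_24\tau\}.$$
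Since $S\ge2$, we have $H\le\frac12SH\sqrt{A\tau\ell_\tau}$, and $5+\sqrt2+\frac12<7$. $\square$
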